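# Learning Theory of Softmax Attention: Trading Temperature for Heads in the Softmax Partition of Unity

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax partition of unity (POU) of Shi and Liao approximates an $\alpha$-Hölder function, $\alpha\le1$, to accuracy $\varepsilon$ with one aggregating head whose scores have size $\varepsilon^{-2/\alpha}\log(1/\varepsilon)$. We ask how large this scale, or inverse temperature, must be, and whether more tokens or more heads can replace it. We consider every $\alpha>0$, on $[0,1]^d$ and on compact $d$-dimensional manifolds. For layers with scale $M$, $H$ heads, $N$ key–value pairs and bounded values, we prove that the worst-case approximation error is
$$\min\{M,\ M^{1/2}H^{1/(d+1)},\ N^{1/d}\}^{-\alpha}$$
up to logarithmic factors. For one head with unlimited tokens, the order is exactly $(M\log M)^{-\alpha/2}$. The main tool is an entropy bound that is independent of the number of tokens, polylogarithmic in the accuracy, and sublinear in the number of heads. It also shows that least squares over layers with unlimited tokens is nearly minimax optimal when $M$ and $H$ are capped appropriately.

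## 1 Introduction

The approximation theory of Transformers [1] has progressed from universality [2] to quantitative rates for smooth functions and low-dimensional data [3–6]. These rates are usually expressed through the number of parameters. The size of the attention scores is left free, and constructions increase it until softmax is sufficiently selective.

The Softmax POU of Shi and Liao [7] gives this size a direct role. They approximate $g$ by $\sum_j\beta_j(x)g(x_j)$, with weights $\beta_j(x)\propto\exp(-M_g|x-x_j|^2)$. The term $|x|^2$ cancels on normalization, so the approximant is one attention head with affine scores. For $\alpha\le1$, they use $O(\varepsilon^{-d/\alpha})$ tokens and $M_g\asymp\varepsilon^{-2/\alpha}\log(1/\varepsilon)$.

This scale is roughly the square of the frequency $\varepsilon^{-1/\alpha}$ being resolved. Yet a head with just two tokens and scale $M$ is a sigmoid with a transition of width $1/M$. This raises the question studied here:

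> *Is the square necessary, and can additional tokens or heads remove it?*

We show that tokens cannot remove it and that heads can. Our contributions are as follows.

- **The trade-off between scale and heads.** With polynomially many heads $H$, the least scale that achieves accuracy $\varepsilon$ is, up to logarithms,
$$\max\{\varepsilon^{-2/\alpha}H^{-2/(d+1)},\ \varepsilon^{-1/\alpha}\}. \tag{1}$$
The construction covers all $\alpha>0$ and uses $O(\varepsilon^{-d/\alpha})$ tokens in total. The lower bound allows arbitrarily many (Theorem 1). For one head, the least scale has the exact order $\varepsilon^{-2/\alpha}/\log(1/\varepsilon)$ (Theorem 2).

- **Generalization without a token budget.** Up to logarithms, the metric entropy of $H$ heads is $\min\{M^d,M^{d/2}H^{d/(d+1)}\}$ (Theorem 3). Adding the entropies of the separate heads would give $HM^{d/2}$ and the wrong exponent in (1). Least squares is nearly minimax optimal along the whole trade-off curve (Theorem 4).

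- **Adaptivity to manifolds.** The same laws hold on compact smooth manifolds, with the intrinsic dimension in every polynomial exponent (Theorem 5).

Section 2 defines the model. Section 3 treats the cube, and Section 4 treats manifolds. Section 5 discusses earlier work, and Section 6 concludes. Appendices A–C contain the full proofs.

**Notation.** The domain $\mathcal X\subseteq[0,1]^{\bar d}$ has dimension $d$. It is the cube $I=[0,1]^d$, with $\bar d=d$, until Section 4. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

For $\alpha=r+\gamma$ with $r\in\mathbb N_0$ and $\gamma\in(0,1]$, consider the functions on $\mathbb R^{\bar d}$ whose derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $\gamma$-Hölder with constant $1$. Their restrictions to $\mathcal X$ form $\mathcal H^\alpha$. The covering number in the uniform norm on $\mathcal X$ is $\mathcal N(\eta,\cdot)$. Positive constants $c,C$ may change between lines and depend only on $\mathcal X$ and $\alpha$ unless indicated. We set $\kappa=d+\bar d+1$.

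## 2 Softmax POU architecture

A *head* of scale $M$ with $P$ tokens is a function
$$f(x)=\sum_{j=1}^P\beta_j(x)v_j,\qquad \beta_j(x)=\frac{e^{\langle k_j,x\rangle+b_j}}{\sum_{l=1}^Pe^{\langle k_l,x\rangle+b_l}},\qquad |k_j|\le M.$$
The biases $b_j\in\mathbb R$ are unrestricted. The approximant of [7] has $k_j=2M_gx_j$ and $v_j=g(x_j)$.

**Definition 1 (Multi-head Softmax POU class).** Let $M\ge3$, $H\in\mathbb N$, $N\in\mathbb N\cup\{\infty\}$ and $B\ge1$. The class $\mathcal S=\mathcal S(M,H,N,B)$ consists of sums of at most $H$ heads of scale $M$, with values in $[-B,B]$ and at most $N$ tokens in total. Its approximation error and its *resolution* are
$$\mathcal E=\sup_{g\in\mathcal H^\alpha}\inf_{f\in\mathcal S}\|f-g\|_\infty,\qquad \Omega=\min\{M,\ (M\log M)^{1/2}H^{1/(d+1)},\ N^{1/d}\}.$$

These functions are the outputs of a multi-head attention layer with query $(x,1)$ and keys $(k_j,b_j)$, with the linear readout absorbed into the values. A token here means one key–value pair of one head. The construction in [7, Appendix A.3] accepts arbitrary affine scores. Their two-block Transformer therefore realizes any single head, to any accuracy, with $O(P)$ parameters. Its first block uses a separate positional scale, which we do not study.

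Some bound on the values is necessary for the question to be meaningful. Without it, divided differences of exponentials with very small keys approximate every polynomial, and any positive scale suffices.

## 3 Learning on Euclidean domains

### 3.1 Approximation of Hölder functions at a given scale

We first describe an arbitrary head. Call a head $f$ with values in $[-B,B]$ *tame* on a set $E$ if, for every $m\in\mathbb N$, some polynomial of degree at most $m$ is uniformly within $3B2^{-m}$ of $f$ on $E$.

**Lemma 1 (Structure of a head).** *For each $M\ge3$ there is a family of at most $M^C$ ellipsoids with the following property. Let $f$ be a head of scale $M$ with values in $[-B,B]$, and partition $I$ into $s^d$ equal cubes. One can select*
$$q\le \frac{CM^{(d+1)/2}(\log M)^{d+1}}{s}$$
*ellipsoids from the family so that $f$ is tame on each of them, and on each grid cube not contained in their union. If $s\ge CM\log M$, one can take $q=0$.*

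The bound on the number of exceptional ellipsoids decreases as the grid is refined. Different heads can share the grid, and this determines the dependence on $H$.

**Theorem 1 (Scale, heads and tokens).** *Let $\alpha>0$. There is a constant $B_0\ge1$ such that, for all $M,H,N$ and all $B\ge B_0$,*
$$c\,\Omega^{-\alpha}\big(\log(MHB)\big)^{-\alpha\kappa/d}\le\mathcal E\le C\,\Omega^{-\alpha}.$$

Solving for $M$ gives (1). Up to logarithms, the scale falls from $\varepsilon^{-2/\alpha}$ at $H=1$ to $\varepsilon^{-1/\alpha}$ at $H=\varepsilon^{-(d+1)/(2\alpha)}$. A further polynomial increase in the number of heads, or in the size of the values, gains at most logarithmic factors.

*Proof sketch.* The full proof is in Appendices B.1 and B.3. We suppress logarithms here.

**Low frequencies.** One isotropic Gaussian POU of scale $M$ reproduces all frequencies up to $\nu=\sqrt M$.

**High frequencies.** Split the part of $g$ at frequency $\lambda>\nu$ into $(\lambda/\nu)^{d-1}$ directional pieces. Each has frequency $\lambda$ in one direction and at most $\nu$ in the others. An anisotropic Gaussian POU of scale $M$ reproduces such a piece on a slab of thickness $(\nu/\lambda)^2$. Using one head for each direction and slab requires $(\lambda/\nu)^{d+1}$ heads.

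**Lower bound.** By Lemma 1, a sum of $H$ heads is described by about $s^d+HM^{(d+1)/2}/s$ coefficients. Minimizing over $s$ gives $M^{d/2}H^{d/(d+1)}$, whereas the Hölder ball requires $\varepsilon^{-d/\alpha}$. ∎

A separate argument, which counts zeros, removes the logarithmic gap for the single-head model of [7].

**Theorem 2 (Exact order).** *Fix $B\ge B_0$ and let $N=\infty$. Then*
$$\mathcal E\ge c_B\big(HM\log(HM)\big)^{-\alpha/2}.$$
*Consequently, $\mathcal E\asymp(M\log M)^{-\alpha/2}$ when $H=1$, in every dimension. When $d=1$, we have $\mathcal E\asymp(HM\log M)^{-\alpha/2}$ for all $H\le M/\log M$.*

Thus the power of $\varepsilon$ in the scale of [7] cannot be improved by any choice of keys, biases or bounded values. The scale can be reduced by exactly the order $\log^2(1/\varepsilon)$. Our construction achieves this by sampling a filtered version of $g$.

### 3.2 Generalization analysis

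Parameter counting gives no bound when $N=\infty$. The next theorem shows that the resolution controls the capacity in that case too.

**Theorem 3 (Metric entropy).** *For $0<\eta\le1$,*
$$\log\mathcal N(\eta,\mathcal S)\le C\min\{\Omega^d\log^\kappa(MHB/\eta),\ N\log(NMB/\eta)\}.$$
*Conversely, if $B\ge B_0$, $\Omega\ge C$ and $\eta\le\Omega^{-\alpha}$, then $\log\mathcal N(\eta,\mathcal S)\ge c\,\Omega^d$.*

Fix $B\ge B_0$. Let $(x_i,y_i)_{i=1}^n$ be independent samples from a distribution $\rho$ on $\mathcal X\times[-B,B]$, with regression function $f_\rho$. Let $\hat f\in\mathcal S$ be a measurable choice whose empirical mean squared error is within $1/n$ of the infimum. Write $\pi_B$ for clipping to $[-B,B]$, and $\|\cdot\|_\rho$ for the $L^2$ norm of the input distribution.

**Theorem 4 (Learning rate).** *If $f_\rho\in\mathcal H^\alpha$, then*
$$\mathbb E\|\pi_B\hat f-f_\rho\|_\rho^2\le C_B\Big(\Omega^{-2\alpha}+\frac{\Omega^d\log^\kappa(MHn)}n\Big).$$
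*In particular, if $M,H\le n^2$ and $\Omega\asymp(n/\log^\kappa n)^{1/(2\alpha+d)}$, the risk is $O\big((\log^\kappa n/n)^{2\alpha/(2\alpha+d)}\big)$, even for $N=\infty$. If $N=O(\Omega^d)$, both statements hold with $1$ in place of $\kappa$.*

*Conversely, for uniformly distributed inputs, there is $f_\rho\in\mathcal H^\alpha$ such that every $f\in\mathcal S$ satisfies*
$$\|\pi_Bf-f_\rho\|_\rho^2\ge c\,\Omega^{-2\alpha}\big(\log(MHB)\big)^{-2\alpha\kappa/d}.$$

The minimax rate is $n^{-2\alpha/(2\alpha+d)}$ [8]. Up to logarithms, the scale needed to attain it is therefore (1) with $\varepsilon=n^{-\alpha/(2\alpha+d)}$, whatever the training algorithm. The proof of the upper bound, in Appendix C.2, combines Theorems 1 and 3 with Bernstein's concentration inequality.

The obstruction also applies to nonlinear scores and input-dependent values, such as quadratic gates and polynomial experts.

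**Proposition 1 (Analytic scores and values).** *Fix a complex neighborhood $\mathcal U$ of $I$ and let $N=\infty$. Enlarge $\mathcal S$ by allowing scores $T_j$ and values $v_j$ that are holomorphic on $\mathcal U$ and real at real points, with $|\nabla T_j|\le M$ and $|v_j|\le B$ on $\mathcal U$. Theorems 1, 3 and 4 remain true, with constants that also depend on $\mathcal U$.*

## 4 Adaptivity to Riemannian manifolds

Now let $\mathcal X\subseteq[0,1]^{\bar d}$ be a compact $C^\infty$ submanifold of dimension $d\ge1$ without boundary. Scores remain affine in the ambient coordinates, and the uniform distribution is normalized volume.

**Theorem 5 (Manifolds).** *Theorems 1–4 hold on $\mathcal X$, with $\Omega$ defined by the intrinsic dimension $d$ and with $\kappa=d+\bar d+1$.*

One might expect keys in normal directions to provide extra resolution. However, over a distance $M^{-1/2}$ the manifold leaves its tangent plane by only $O(1/M)$, which changes every score by $O(1)$. We prove Lemma 1 in a form that allows this perturbation. Appendix B.2 obtains the upper bound by gluing Euclidean constructions. The remaining proofs treat both domains together.

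## 5 Related work and discussion

| Reference | Heads | Scale for $\alpha$-Hölder targets | Token-independent complexity at accuracy $\eta$ |
|---|---|---|---|
| Shi and Liao [7] | One aggregating head | $\varepsilon^{-2/\alpha}\log(1/\varepsilon)$ suffices, $\alpha\le1$ | Not studied |
| Sui, Zhang and Tang [9] | One | Not studied | Rank $O((1+M/\eta^2)^{d/2})$ |
| This paper | One | $\Theta(\varepsilon^{-2/\alpha}/\log(1/\varepsilon))$, $\alpha>0$ | Entropy $\tilde O(M^{d/2})$ |
| This paper | $H$ | Formula (1), up to logarithms | Entropy $\tilde O(\min\{M^d,M^{d/2}H^{d/(d+1)}\})$ |

*Table 1: The closest results. The notation $\tilde O$ hides powers of $\log(MHB/\eta)$.*

**Learning theory of Transformers.** Lai and Sun [5] and de Feo [6] obtain higher-order rates in terms of parameter count, using feed-forward layers. Norm-based covering bounds [10, 11] depend weakly or not at all on sequence length, but are polynomial in the inverse accuracy. Neither approach identifies the scale an attention layer needs.

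**The softmax scale.** The closest result we know is that of Sui, Zhang and Tang [9]. They bound the approximation rank of one attention matrix and show that the exponent $d/2$ is sharp at fixed accuracy. The square-root phenomenon for one head is thus present in their work, which builds on classical polytope approximation [12]. Their factor $\eta^{-d}$ is a polynomial loss at the accuracies needed here, and applying their bound to each head gives linear growth in $H$. Other work studies the critical scale as a function of context length [13], and the compression of attention under a norm bound [14].

**Sources of the techniques.** Our count of ellipsoids is modeled on the area-sensitive polytope bounds of Arya, da Fonseca and Mount [15]. Self-concordance of log-Laplace transforms is the idea behind the entropic barrier of Bubeck and Eldan [16], and the resulting comparison of local norms is standard [17]. The directional decomposition is the shearlet form [18] of the second dyadic decomposition [19]. Reproduction by Gaussian lattice sums follows Maz'ya and Schmidt [20]. Fusing heads by taking products of their token sets is known; see [21].

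## 6 Conclusion

Up to logarithms, one softmax head of scale $M$ resolves Hölder functions to frequency $\sqrt M$, however many tokens it has. Using $H$ heads multiplies this frequency by $H^{1/(d+1)}$ until it reaches $M$. The same quantity controls entropy and least-squares risk.

Our lower bounds concern one aggregation layer, and do not apply to Transformers with unrestricted feed-forward layers. A polylogarithmic gap remains in general, outside the cases in Theorem 2. Constants and logarithmic exponents depend on the ambient dimension. We also leave open the trade-off when heads must be averaged rather than summed.

# Appendix

Appendix A proves the lemmas on individual heads. Appendix B proves the approximation results, and Appendix C proves the covering and learning bounds. The covering bound of C.1, which is used in B.3, depends only on A.1.

## A Proof of preliminary results

### A.1 Structure of a head: proof of Lemma 1

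Fix $K\ge1$ and a smooth map $\Gamma:\mathbb R^d\to\mathbb R^{\bar d}$ satisfying
$$|D\Gamma(y)h|\le K|h|,\qquad |D^2\Gamma(y)[h,h]|\le K|h|^2.$$
We prove the lemma for heads on $\mathbb R^{\bar d}$, where "tame on $E\subset\mathbb R^d$" means tame on $\Gamma(E)$. Constants may depend on $K$. The cube corresponds to $\Gamma=\mathrm{id}$.

We use the following consequence of Borell's lemma [22]. There is an absolute constant $C_*\ge1$ such that
$$\mathbb E|\xi|^3\le C_*(\mathbb E\xi^2)^{3/2} \tag{2}$$
for every linear functional $\xi$ of a random vector with a log-concave density.

**Step 1: Smoothing the log-partition function.** Put $\phi(x)=\log\sum_je^{\langle k_j,x\rangle+b_j}$. Its gradient and Hessian are the mean and covariance of the keys under $\beta(x)$. Hence $|\nabla\phi|\le M$ and $0\preceq\nabla^2\phi\preceq M^2\mathrm{Id}$. The function $u(y)=\phi(\Gamma(y))+KM|y|^2$ therefore satisfies
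$$KM\,\mathrm{Id}\preceq\nabla^2u\preceq4K^2M^2\,\mathrm{Id}. \tag{3}$$
Let $u^*$ be its Legendre transform, and define
$$\psi(y)=\log\int_{\mathbb R^d}e^{\langle p,y\rangle-u^*(p)}\,dp.$$
The exponent has maximum $u(y)$, and the eigenvalues of $\nabla^2u^*$ lie between $(4K^2M^2)^{-1}$ and $(KM)^{-1}$. Comparison with two Gaussian integrals gives
$$0\le\psi-u\le C\log M. \tag{4}$$

**Step 2: A slowly varying metric.** Set
$$\Psi(y)=\psi(y)+\tfrac M2|y|^2,\qquad G=\nabla^2\Psi,\qquad \|h\|_y^2=\langle G(y)h,h\rangle,$$
and let $E(y,r)=\{y+h:\|h\|_y\le r\}$. The second and third derivatives of $\psi$ are the corresponding central moments of the log-concave density proportional to $e^{\langle p,y\rangle-u^*(p)}$. Thus $G\succeq M\,\mathrm{Id}$. By (2) and Hölder's inequality,
$$|D^3\Psi(y)[h,z,z]|\le C_*\|h\|_y\|z\|_y^2.$$

Let $c_0=1/(2C_*)$, suppose $0<\|h\|_y\le c_0$, and put $a(t)=\|h\|_{y+th}$. Then $|(1/a)'|\le C_*/2$, so $a\le1/C_*$ on $[0,1]$. It follows that $|\frac d{dt}\log\|z\|_{y+th}^2|\le1$ for $z\ne0$. Hence
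$$\tfrac12\|z\|_y\le\|z\|_{y'}\le2\|z\|_y\qquad\text{for }y'\in E(y,c_0). \tag{5}$$

By (4), the convex function $\Psi$ has oscillation at most $CM$ on $[-2,3]^d$. Therefore $|\nabla\Psi|\le CM$ on $I'=[-1,2]^d$. Integrating along coordinate lines, and changing variables by the injective map $\nabla\Psi$, we obtain respectively
$$\int_{I'}\operatorname{tr}G\le CM,\qquad\int_{I'}\det G\le CM^d. \tag{6}$$
For $y\in I$, choose $h$ along a top eigenvector of $G(y)$ with $\|h\|_y=c_0$. By (5),
$$c_0^2/4\le\langle\nabla\Psi(y+h)-\nabla\Psi(y),h\rangle\le CM\|G(y)\|^{-1/2}.$$
Thus $\|G\|\le CM^2$ on $I$.

**Step 3: Tameness on small ellipsoids.** Fix $y\in I$ and put $x=\Gamma(y)$. If $\|h\|_y\le c_0$, then $|h|^2\le1/M$, and (5) gives
$$\Psi(y+h)+\Psi(y-h)-2\Psi(y)\le4c_0^2.$$
By (4), the same second difference of $\phi\circ\Gamma$ is at most $C\log M$. Also $|\Gamma(y\pm h)-x\mp D\Gamma(y)h|\le K/M$, and $\phi$ is $M$-Lipschitz. Consequently,
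$$\phi(x+w)+\phi(x-w)-2\phi(x)\le\Delta:=C\log M \tag{7}$$
for every $w=D\Gamma(y)h+e$ with $\|h\|_y\le c_0$ and $|e|\le K/M$. We take $\Delta\ge1$.

Draw an index $J$ from $\beta(x)$, and set $X=\langle k_J-\nabla\phi(x),w\rangle$. The left side of (7) equals $\log\mathbb Ee^X+\log\mathbb Ee^{-X}$. Both terms are nonnegative, so $\mathbb Ee^{|X|}\le2e^\Delta\le e^{2\Delta}$. For complex $z$ with $|z|\le1/(5\Delta)$, Jensen's inequality gives
$$\mathbb E|e^{zX}-1|\le\mathbb Ee^{|z||X|}-1\le e^{2/5}-1<\tfrac12.$$
Therefore
$$f(x+zw)=\frac{\mathbb E[v_Je^{zX}]}{\mathbb Ee^{zX}}$$
is holomorphic and bounded by $3B$ on this disc. By Cauchy's estimates, the degree-$m$ Taylor polynomial of $f$ at $x$ has error at most $3B2^{-m}$ at $x+w/(10\Delta)$.

Put $\delta=c_0/(10\Delta)$. By Taylor's formula for $\Gamma$, every point of $\Gamma(E(y,\delta))$ has the form $x+w/(10\Delta)$ with $w$ as in (7). Hence $f$ is tame on $E(y,\delta)$.

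**Step 4: Counting exceptional ellipsoids.** Let
$$U=\{y\in I:\|G(y)\|>\delta^2s^2/d\}.$$
A grid cube containing a point $y\notin U$ lies in $E(y,\delta)$, so $f$ is tame on it. It therefore suffices to cover $U$. By Step 2, $U$ is empty when $s\ge CM\log M$.

Suppose $E(y_i,\delta/12)$, $1\le i\le q$, are disjoint, with $y_i\in U$. Let $V\subset I'$ be their union. On the $i$th ellipsoid, (5) gives $G\succeq G(y_i)/4$. Each ellipsoid thus contributes at least $c\delta^d$ to $\int_V\sqrt{\det G}$. Moreover, $\operatorname{tr}G\ge c\delta^2s^2$ on $V$, so (6) gives $\operatorname{vol}(V)\le CM/(\delta s)^2$. By Cauchy–Schwarz and (6),
$$cq\delta^d\le\int_V\sqrt{\det G}\le\Big(\operatorname{vol}(V)\int_{I'}\det G\Big)^{1/2}\le\frac{CM^{(d+1)/2}}{\delta s}.$$
This is the required bound on $q$.

Take a maximal such family. For $y\in U$, there are $i$ and a point $y'\in E(y,\delta/12)\cap E(y_i,\delta/12)$. Two applications of (5) give $\|y-y'\|_{y_i}\le\delta/3$. Hence the ellipsoids $E(y_i,\delta/2)$ cover $U$.

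**Step 5: Rounding.** Write $A=G(y_i)^{1/2}$, so that $\mathrm{Id}\preceq A\preceq CM\,\mathrm{Id}$. Round $A$ and $y_i$ to points $A'$ and $y_i'$ of fixed grids, with $\|A'-A\|\le1/10$ and $|A(y_i'-y_i)|\le\delta/10$. Grids with $M^C$ points suffice. Then
$$E(y_i,\delta/2)\subset\{y:|A'(y-y_i')|\le3\delta/4\}\subset E(y_i,\delta).$$
The rounded ellipsoids cover $U$, and $f$ is tame on each. ∎

### A.2 Gaussian heads

Let $\ell\ge1$ and $0<a\le1$. Define
$$\Lambda=a\mathbb Z^d,\qquad\theta=e^{-\ell/a^2},\qquad\tau=2\ell/a,\qquad W(y)=a^d(2\pi\ell)^{-d/2}e^{-|y|^2/(2\ell)}.$$
Splitting the exponent into two equal parts gives
$$\sum_{p\in\Lambda:\,|p-y|_\infty\ge\tau}W(y-p)\le Ce^{-\tau^2/(4\ell)}=C\theta. \tag{8}$$
In the next lemma, uniform norms are taken over $\mathbb R^d$ and constants depend only on $d$.

**Lemma 2 (Reproduction and truncation).**

*(a) Let $F$ be a real finite trigonometric sum with frequencies in $[-t,t]^d$, where $t\le1$. Obtain $V$ by multiplying the coefficient at each frequency $\zeta$ by $e^{\ell|\zeta|^2/2}$. Then*
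$$\|V\|_\infty\le e^{d\ell t^2/2}\|F\|_\infty,\qquad\Big\|\sum_{p\in\Lambda}V(p)W(\cdot-p)-F\Big\|_\infty\le C\theta\|F\|_\infty.$$

*(b) Let $R$ be a bounded axis-parallel box, and let $R^+$ be its closed $2\tau$-neighborhood in the maximum norm. Let $\beta_p(y)\propto W(y-p)$ be normalized over $p\in\Lambda\cap R^+$. Then*
$$\sum_{p\in\Lambda\cap R}|\beta_p(y)-W(y-p)|\le C\theta\qquad\text{for every }y\in\mathbb R^d.$$

*Proof.* (a) Bernstein's inequality for band-limited functions states that $\|\partial_iF\|_\infty\le t\|F\|_\infty$. Applying it termwise to $V=\exp(-\frac\ell2\sum_i\partial_i^2)F$ proves the first bound. Applying it to the Taylor series of $F$ gives $|F(y+iz)|\le e^{|z|_1}\|F\|_\infty$.

Poisson summation, applied to each frequency, gives
$$\sum_{p\in\Lambda}V(p)W(y-p)=\sum_{\sigma\in(2\pi/a)\mathbb Z^d}e^{i\langle\sigma,y\rangle-\ell|\sigma|^2/2}F(y+i\ell\sigma).$$
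The term $\sigma=0$ is $F(y)$. Since $|\sigma|_1\le|\sigma|^2/4$ on this lattice, the other terms total at most $\|F\|_\infty\sum_{\sigma\ne0}e^{-\ell|\sigma|^2/4}\le C\theta\|F\|_\infty$.

(b) Both families of weights are products of one-dimensional families with bounded total mass, so we may assume $d=1$. Let $Z(y)=\sum_{p\in\Lambda\cap R^+}W(y-p)$. If $\operatorname{dist}(y,R)\le\tau$, then (8) and part (a) with $F=1$ give
$$\sum_{p\in\Lambda\cap R^+}|\beta_p(y)-W(y-p)|=|1-Z(y)|\le C\theta.$$
Now let $y\ge y_0=\sup R+\tau$. The function $\sum_{p\le\sup R}\beta_p(y)$ is nonincreasing, since its derivative is $\ell^{-1}\operatorname{Cov}_{\beta(y)}(\mathbf 1_{p\le\sup R},p)\le0$. At $y_0$ it is at most $C\theta$, by the last display and (8). The sum of $W(y-p)$ over $\Lambda\cap R$ is also at most $C\theta$. The case $y\le\inf R-\tau$ is symmetric. ∎

For a matrix $A$, the function
$$f_{A,R,V}(x)=\sum_{p\in\Lambda\cap R^+}\beta_p(Ax)\,V(p)\mathbf 1_R(p) \tag{9}$$
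is a head. Indeed, after terms common to all scores are cancelled, its keys are $A^\top(p-p_R)/\ell$, where $p_R$ is the center of $R$. Its scale is at most
$$\ell^{-1}\sum_{i=1}^d|\text{row}_i(A)|\cdot\text{side}_i(R^+). \tag{10}$$

### A.3 Operations on heads

**Lemma 3 (Fusion and gluing).**

*(a) The sum and the product of two heads are heads. Scales add, token counts multiply, and values are respectively added or multiplied.*

*(b) Let $x_1,\dots,x_Q$ be an $r$-net of $\mathcal X$, and let $f_1,\dots,f_Q$ be heads of scale $M$. There is a head of scale $C_rM$, with the same values and total token count, of the form $\sum_i\lambda_if_i$. Here $\lambda_i\ge0$, $\sum_i\lambda_i=1$, and $\lambda_i(x)\le e^{-M}$ whenever $x\in\mathcal X$ and $|x-x_i|\ge2r$.*

*Proof.* (a) The products $\beta_i\beta_j'$ are softmax weights with keys $k_i+k_j'$ and biases $b_i+b_j'$.

(b) Shift the biases of $f_i$ so that its denominator $Z_i$ satisfies $Z_i(0)=1$. Then $|\log Z_i|\le\sqrt{\bar d}M$ on $\mathcal X$. Add $tM(2\langle x,x_i\rangle-|x_i|^2)$ to all its scores, and pool the tokens of all the heads. This gives $\lambda_i(x)\propto Z_i(x)e^{-tM|x-x_i|^2}$. If $|x-x_i|\ge2r$, comparison with a net point within distance $r$ gives $\lambda_i(x)\le e^{2\sqrt{\bar d}M-3tMr^2}$. Take $t=(2\sqrt{\bar d}+1)/(3r^2)$. ∎

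## B Proof of approximation results

### B.1 The upper bound on the cube

We first prove the following claim.

**Claim.** *There are constants $\nu_0\ge4$ and $C_1$ with this property. Let $\nu$ and $\omega$ be powers of two with $\nu_0\le\nu\le\omega\le\nu^2/\log\nu$. Every $g\in\mathcal H^\alpha$ is within $C_1\omega^{-\alpha}$ of a sum of heads with scale $C_1\nu^2/\log\nu$, values bounded by $C_1$, and at most $C_1\omega^d$ tokens. There are at most $C_1(\omega/\nu)^{d+1}$ heads, and only one if $\omega=\nu$.*

We use A.2 with
$$\ell=\frac\alpha d\log\nu,\qquad a^2=\frac{\alpha}{d(d+1+2\alpha)},$$
and choose $\nu_0$ so that $\ell\ge1$. Then $\theta=\nu^{-(d+1+2\alpha)}$ and $\tau\asymp\log\nu$.

**Step 1: Dyadic decomposition.** Multiply $g$ by a smooth cutoff equal to $1$ on $I$ and supported in $(-1,2)^d$. Extend the product $2\pi$-periodically. Let $\chi$ be smooth and even, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. Let $S_\lambda$ be the Fourier multiplier $\chi(\xi/\lambda)$.

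The kernel of $S_1$ is Schwartz, has integral one, and has vanishing moments of all positive orders. Taylor's formula gives $\|g-S_\lambda g\|_\infty\le C\lambda^{-\alpha}$. Put $g_1=S_1g$, and $g_\lambda=S_\lambda g-S_{\lambda/2}g$ for $\lambda=2,4,\dots$. Then $\|g_\lambda\|_\infty\le C\lambda^{-\alpha}$ on $\mathbb R^d$. For $\lambda\ge2$, the frequencies of $g_\lambda$ satisfy $\lambda/4\le|\xi|\le\lambda$.

**Step 2: One head for low frequencies.** Apply Lemma 2(a) to $F(y)=S_\nu g(y/\nu)$. To bound the resulting $V$, treat each $g_\lambda$, $\lambda\le\nu$, separately with $t=\lambda/\nu$. Since $t^2\log\nu\le\log\lambda+1$,
$$\|V\|_\infty\le C\sum_{\lambda\le\nu}\lambda^{-\alpha}e^{(\alpha/2)t^2\log\nu}\le C\sum_{\lambda\le\nu}\lambda^{-\alpha/2}\le C,$$
where the sums are dyadic. Use the head (9) with $A=\nu\,\mathrm{Id}$ and $R=[-\tau,\nu+\tau]^d$. By Lemma 2 and (8), it approximates $S_\nu g$ within $C\theta$ on $I$. It has $O(\nu^d)$ tokens and, by (10), scale $O(\nu^2/\ell)$.

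**Step 3: Directional decomposition.** Fix a dyadic $\lambda\in(\nu,\omega]$. Choose the following real cutoffs, independently of $\lambda$ and $\nu$:

- even functions $\chi_1,\dots,\chi_d\in C_c^\infty(\mathbb R^d)$ that sum to $1$ on $\{1/4\le|\xi|\le1\}$, with $|\xi_i|\ge1/(8\sqrt d)$ on the support of $\chi_i$;
- an even function $\chi_0\in C_c^\infty(\mathbb R\setminus\{0\})$ equal to $1$ for $1/(8\sqrt d)\le|t|\le1$;
- a function $\vartheta\in C_c^\infty((-1,1)^{d-1})$ whose integer translates sum to $1$, with $\vartheta=1$ if $d=1$.

Writing $\xi'$ for the coordinates other than $\xi_i$, split $g_\lambda$ using the even multipliers
$$\chi_i(\xi/\lambda)\,\chi_0(\xi_i/\lambda)\,\vartheta\Big(\frac{\lambda\xi'}{\nu\xi_i}-\mu\Big),\qquad1\le i\le d,\quad\mu\in\mathbb Z^{d-1}.$$
They sum to $1$ on the frequencies of $g_\lambda$. Only indices with $|\mu|\le C\lambda/\nu$ contribute, so there are $O((\lambda/\nu)^{d-1})$ pieces.

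Take $i=1$, since the other cases are the same. Put $\zeta_1=\xi_1/\lambda$ and $\zeta'=\xi'/\nu-\mu\zeta_1$. The last two factors become the fixed test function $\chi_0(\zeta_1)\vartheta(\zeta'/\zeta_1)$. An invertible linear change of frequency variables preserves the $L^1$ norm of the inverse Fourier transform. Hence the multipliers have uniformly bounded $L^1$ kernels, and every piece has uniform norm at most $C\lambda^{-\alpha}$.

The piece can be written as $F(Ax)$, where
$$Ax=(\lambda x_1+\nu\langle\mu,x'\rangle,\ \nu x'),$$
and $F$ has frequencies $\zeta\in[-1,1]^d$. The first row of $A$ has norm at most $C\lambda$, and the others have norm $\nu$. Lemma 2(a) gives $\|V\|_\infty\le C\nu^{\alpha/2}\lambda^{-\alpha}\le C$.

**Step 4: One head per slab.** Put $w=\nu^2/\lambda$. The assumption on $\omega$ gives $w\ge\log\nu\ge c\tau$. The $\tau$-neighborhood of $A(I)$ in the maximum norm lies in $[-C\lambda,C\lambda]\times[-C\nu,C\nu]^{d-1}$. Cover it by $O((\lambda/\nu)^2)$ disjoint boxes $R$ with first side $w$ and other sides $O(\nu)$.

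By Lemma 2 and (8),
$$\sup_{x\in I}\Big|\sum_Rf_{A,R,V}(x)-F(Ax)\Big|\le C(\lambda/\nu)^2\theta.$$
Each head has $O(w\nu^{d-1})$ tokens. By (10), its scale is $O((\lambda w+\nu^2)/\ell)=O(\nu^2/\ell)$.

Frequency level $\lambda$ therefore uses $O((\lambda/\nu)^{d+1})$ heads and $O(\lambda^d)$ tokens. Summing over dyadic $\lambda$ gives the claimed counts. Since $\omega\le\nu^2$, the total error is at most
$$C\omega^{-\alpha}+C(\omega/\nu)^{d+1}\theta\le C\omega^{-\alpha}+C\nu^{-2\alpha}\le C\omega^{-\alpha}.$$
This proves the claim.

**Step 5: Choice of parameters.** If $\Omega$ is bounded by a constant, use $f=0$. Otherwise let $\nu_1$ be the largest power of two not exceeding $(M\log M/(2C_1))^{1/2}$. For large $M$,
$$cM\le\nu_1^2/\log\nu_1\le M/C_1.$$
Let $\omega$ be the largest power of two not exceeding $c_2\Omega$, and put $\nu=\min\{\nu_1,\omega\}$. For a sufficiently small constant $c_2$, the claim applies and gives scale at most $M$ and at most $N$ tokens. If $\omega\le\nu_1$, it uses one head. Otherwise it uses at most $Cc_2^{d+1}H\le H$ heads. Thus $\mathcal E\le C\Omega^{-\alpha}$. ∎

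### B.2 The upper bound on manifolds

We may assume that $\Omega$ is large. We may also assume $N\le\lceil M^d\rceil$, since imposing this bound leaves $\Omega$ unchanged.

Choose a small fixed $r$ and an $r$-net $x_1,\dots,x_Q\in\mathcal X$. Translated tangent projections give $1$-Lipschitz affine maps $\Pi_i:\mathbb R^{\bar d}\to\mathbb R^d$ that map $\mathcal X\cap\{|x-x_i|<7r\}$ diffeomorphically onto open subsets of $(0,1)^d$. Let $U_i=\mathcal X\cap\{|x-x_i|\le6r\}$.

Using a cutoff in the chart, we can write each $g\in\mathcal H^\alpha$ on $U_i$ as $\tilde g\circ\Pi_i$, where $\tilde g$ has Hölder norm at most $C$. Composition with $\Pi_i$ preserves heads and does not increase their scale. Hence B.1 applies on each $U_i$. Put $M'=cM$ for a small constant $c$.

**Case $H<Q$.** Approximate $g$ on each $U_i$ within $C\Omega^{-\alpha}$, using one head of scale $M'$ and at most $N/Q$ tokens. Glue these heads by Lemma 3(b). The result is one head of scale at most $M$, with error $C\Omega^{-\alpha}+Ce^{-M'}$.

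**Case $H\ge Q$.** Use a smooth partition of unity to write $g=\sum_ig_i$, with $g_i$ supported within distance $2r$ of $x_i$. Approximate $g_i$ on $U_i$ within $C\Omega^{-\alpha}$ by a sum $F_i$ of at most $H/Q$ heads, with scale $M'$ and at most $N/Q^2$ tokens. Note that $|F_i|\le CM^d$ everywhere.

Apply Lemma 3(b), at scale $M'$, to the constant heads $\mathbf 1_{\{|x_j-x_i|\le4r\}}$, $1\le j\le Q$. This gives a head $\zeta_i$ with $Q$ tokens and values in $\{0,1\}$. It is within $Qe^{-M'}$ of $1$ on the support of $g_i$, and within $Qe^{-M'}$ of $0$ on $\mathcal X\setminus U_i$. By Lemma 3(a), $\sum_i\zeta_iF_i$ belongs to $\mathcal S(M,H,N,C)$. Its error is at most $C\Omega^{-\alpha}+CM^de^{-M'}$.

In both cases the exponential term is $O(\Omega^{-\alpha})$, because $\Omega\le M$. ∎

### B.3 The lower bounds in Theorems 1, 3 and 4

Give $\mathcal X$ its uniform distribution. For small $r$, place $\asymp r^{-d}$ separated smooth bumps of radius $r$ and height $cr^\alpha$ on $\mathcal X$. All their signed sums lie in $\mathcal H^\alpha$. The Varshamov–Gilbert bound provides $\exp(cr^{-d})$ sign vectors that differ pairwise in at least one eighth of their entries. Thus, for small $\varepsilon$, the class $\mathcal H^\alpha$ contains $\exp(c\varepsilon^{-d/\alpha})$ functions at mutual $L^2$ distance greater than $4\varepsilon$.

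Clipping is $1$-Lipschitz. Consequently, if every $g\in\mathcal H^\alpha$ has $L^2$ distance at most $\varepsilon$ from $\pi_B\mathcal S$, then
$$\log\mathcal N(\varepsilon,\mathcal S)\ge c\varepsilon^{-d/\alpha}. \tag{11}$$

Put $L_0=\log(MHB)$ and $\varepsilon=t(\Omega^dL_0^\kappa)^{-\alpha/d}$. Since $\Omega\le M$, Appendix C.1 bounds the left side of (11) by $C\Omega^dL_0^\kappa(1+\log(1/t))^\kappa$. The right side is $ct^{-d/\alpha}\Omega^dL_0^\kappa$. For a sufficiently small constant $t$, inequality (11) fails.

This proves the converse in Theorem 4. It also proves the lower bound in Theorem 1, because $\|\pi_Bf-g\|_{L^2}\le\|f-g\|_\infty$. Finally, B.1 and B.2 allow us to apply (11) with $\varepsilon=C\Omega^{-\alpha}$, where $C\ge1$. This gives the converse in Theorem 3. ∎

### B.4 Proof of Theorem 2

By Lemma 3(a), a sum of $H$ heads is one head of scale $HM$ with values bounded by $HB$. After renaming $HM$ as $M$, it suffices to prove the lower bound $c_B(M\log M)^{-\alpha/2}$ for one head of scale $M$ with values bounded by $BM$. This class grows with $M$, so we may assume that $M$ is large.

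**Step 1: The target.** Choose a smooth curve $\gamma:[0,1]\to\mathcal X$ and an affine function $\Pi$ with $\Pi(\gamma(t))=t$. An edge works for the cube, and a graph over a short tangent segment works for a manifold. Put
$$s=\lceil(M/\log M)^{1/2}\rceil,\qquad m=\lceil C_2\log M\rceil,\qquad a=c(sm)^{-\alpha},$$
where $C_2$ will be chosen below. Then $g(x)=a\cos(4\pi sm\,\Pi(x))$ belongs to $\mathcal H^\alpha$. Suppose that a head $f$ satisfies $\|f-g\|_\infty\le a/4$.

We take $M$ large in terms of $B$ and $C_2$. In particular, $B\le M$, $s\ge M^{1/3}$ and $a\ge M^{-\alpha-1}$. The constants $C$ below are independent of $B$ and $C_2$.

**Step 2: An interval of small curvature.** Let $\phi$ be the log-partition function of $f$. The function $\phi(\gamma(t))+CMt^2$ is convex, with derivative $O(M)$. Divide $[0,1]$ into $s$ equal intervals. On one of them, say $J$, this derivative increases by $O(M/s)$. There is therefore a real affine function $l$ such that
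$$|\phi(\gamma(t))-l(t)|\le CM/s^2\le C\log M\qquad(t\in J). \tag{12}$$

Let $t_0$ be the midpoint of $J$, and let $\tilde\gamma$ be the Taylor polynomial of $\gamma$ at $t_0$ of degree $p=\lceil3\alpha\rceil+9$. Since $|\nabla f|\le2BM^2$,
$$|f(\tilde\gamma(t))-f(\gamma(t))|\le CBM^2s^{-p-1}\le a/4\qquad(t\in J). \tag{13}$$
For complex $z$ with $|z-t_0|\le1/(2s)$, we also have $|\operatorname{Re}\tilde\gamma(z)-\gamma(\operatorname{Re}z)|\le Cs^{-2}$.

**Step 3: Counting zeros.** Consider the entire function
$$F(z)=e^{-l(z)}\sum_jv_j\exp\big(k_j^\top\tilde\gamma(z)+b_j\big).$$
By (12) and the $M$-Lipschitz property of $\phi$, we have $|F|\le M^C$ on the disc $|z-t_0|\le1/(2s)$. For real $t$,
$$F(t)=f(\tilde\gamma(t))\,e^{\phi(\tilde\gamma(t))-l(t)}.$$
Since $g(\gamma(t_0))=a$, (12) and (13) give $|F(t_0)|\ge M^{-C}$. By Jensen's formula, $F$ has at most $C_3\log M$ zeros in $|z-t_0|\le1/(4s)$, where $C_3$ is independent of $C_2$.

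On the real diameter of this smaller disc, $g\circ\gamma$ alternates between $a$ and $-a$ at $2m+1$ points. By (13), $F$ has the same signs at those points, so it has at least $2m$ zeros. Taking $C_2=C_3$ gives a contradiction.

Thus $\mathcal E\ge a/4$. The matching upper bounds in Theorem 2 follow from B.1 and B.2. ∎

## C Proof of generalization results

### C.1 Bounding the covering number

We prove the two upper bounds in Theorem 3. It suffices to assign to each $f\in\mathcal S$ one of a finite list of descriptions that determine it within $\eta/2$. Choosing one member of $\mathcal S$ for each description that occurs then gives an $\eta$-net.

**Step 1: Finitely many tokens.** Normalize the largest bias of each head to zero. Delete all tokens whose bias is below $-2\sqrt{\bar d}M-\log(8BN/\eta)$. Each deleted token has weight at most $\eta/(8BN)$, so the output changes by at most $\eta/4$.

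Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Rounding the remaining parameters to multiples of $c\eta/(BN)$ therefore costs at most another $\eta/4$. There are at most $2^N$ ordered lists of head sizes. Hence
$$\log\mathcal N(\eta,\mathcal S)\le CN\log(NMB/\eta).$$
If $\Omega=N^{1/d}$, then $N\le M^d$, and the other upper bound follows too. From now on, suppose that $\Omega$ equals one of the first two terms in its definition.

**Step 2: A common grid.** The domain is a finite union of sets $\Gamma(I)$ with $\Gamma$ as in A.1. For a manifold, such maps are obtained by multiplying local parametrizations by cutoffs. It suffices to describe $f\circ\Gamma$ for one of them.

Put
$$L=\log(MHB/\eta),\qquad m=\lceil\log_2(24BH/\eta)\rceil\le CL,\qquad s=\lceil C\Omega\log M\rceil.$$
Apply Lemma 1 to each head $f_h$, using the same grid, and let $q$ be the resulting bound on the number of ellipsoids per head. If $\Omega=M$, then $q=0$. Otherwise $HM^{(d+1)/2}\le\Omega^{d+1}$. In both cases,
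$$Hq\le Cs^d. \tag{14}$$

Let $R_h$ be the union of the grid cubes that are entirely covered by the ellipsoids of head $h$. Partition $R_h$ into at most $q$ pieces by assigning each point to the first ellipsoid that contains it. Both $R_h$ and this partition are determined by the list of ellipsoids.

Let $\mathcal P=\{T\circ\Gamma:\deg T\le m\}$, a space of dimension at most $(m+1)^{\bar d}$. By tameness, $f_h\circ\Gamma$ is within $\eta/(8H)$ of a sum $p_h+r_h$ with these properties:

- $p_h$ vanishes on $R_h$ and agrees with an element of $\mathcal P$ on each remaining cube;
- $r_h$ vanishes outside $R_h$ and agrees with an element of $\mathcal P$ on each piece of $R_h$.

Both functions are bounded by $2B$. The sum $\sum_hp_h$ again agrees with an element of $\mathcal P$ on every grid cube. We therefore describe this sum once, rather than describing its $H$ terms.

**Step 3: Counting descriptions.** A ball of radius $R$ in a $D$-dimensional normed space has an $\eta'$-net of size at most $(1+2R/\eta')^D$. Apply this to the restrictions of $\mathcal P$ to each cube and each piece, with their uniform norms. Describe $\sum_hp_h$ within $\eta/8$, and each $r_h$ within $\eta/(8H)$. The total error is at most $3\eta/8$.

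Including the lists of ellipsoids and using (14), the logarithm of the number of descriptions is at most
$$CHq\log M+C(s^d+Hq)(m+1)^{\bar d}L\le C\Omega^dL^{d+\bar d+1}.\qquad∎$$

### C.2 Learning rates of least squares

For a function $f$ with $|f|\le B$, put $\xi_f=(f(x)-y)^2-(f_\rho(x)-y)^2$, and let $\bar\xi_f$ be its sample mean. Then
$$\mathbb E\xi_f=\|f-f_\rho\|_\rho^2,\qquad|\xi_f|\le4B^2,\qquad\mathbb E\xi_f^2\le16B^2\,\mathbb E\xi_f.$$
Bernstein's concentration inequality gives
$$\mathbb P(\mathbb E\xi_f-2\bar\xi_f>t)\le e^{-cnt/B^2}\qquad(t>0).$$
Take a union bound over a $1/n$-net of $\pi_B\mathcal S$, and integrate in $t$. Since $\xi_f$ is $4B$-Lipschitz in $f$,
$$\mathbb E\sup_{f\in\pi_B\mathcal S}(\mathbb E\xi_f-2\bar\xi_f)\le C_B\frac{1+\log\mathcal N(1/n,\mathcal S)}n.$$

Choose a deterministic $f^*\in\mathcal S$ with $\|f^*-f_\rho\|_\infty\le C\Omega^{-\alpha}$, and define $\xi_{f^*}$ by the same formula. Clipping does not increase the empirical error, so $\bar\xi_{\pi_B\hat f}\le\bar\xi_{f^*}+1/n$. Therefore
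$$\mathbb E\|\pi_B\hat f-f_\rho\|_\rho^2\le C\Omega^{-2\alpha}+C_B\frac{1+\log\mathcal N(1/n,\mathcal S)}n.$$
The two covering bounds of C.1 give the upper bounds in Theorem 4. Appendices B.3, B.4, C.1 and C.2 apply to both types of domain, so together with B.2 they also prove Theorem 5. ∎

### C.3 Proof of Proposition 1

The approximation upper bound persists when the class is enlarged. The other arguments for $N=\infty$ use only Lemma 1 and the bound $|f_h|\le B$. It thus suffices to extend that lemma, with $\Gamma=\mathrm{id}$.

Multiply $T_j-T_j(0)$ by a fixed smooth cutoff that equals $1$ near $I$ and is supported in a small real neighborhood of $I$. Then add $T_j(0)$ back. By Cauchy's estimates, the resulting scores have gradients and Hessians bounded by $KM$ on $\mathbb R^d$, where $K\ge1$ depends only on $\mathcal U$. Their log-partition function has Hessian $\operatorname{Cov}(\nabla T_J)+\mathbb E\nabla^2T_J$. Hence (3) holds, and Steps 1, 2, 4 and 5 of A.1 are unchanged.

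For Step 3, decrease $c_0$ in terms of $\mathcal U$. If $y\in I$ and $\|h\|_y\le c_0$, then $|h|\le c_0M^{-1/2}$. For complex $|z|\le1$, the original scores satisfy
$$T_j(y+zh)=T_j(y)+z\langle\nabla T_j(y),h\rangle+R_j(z),\qquad|R_j(z)|\le C|z|^2.$$
Put $X=\langle\nabla T_J(y)-\mathbb E\nabla T_J(y),h\rangle$. The second-difference bound in Step 3, together with $|R_j(\pm1)|\le C$, gives $\mathbb Ee^{|X|}\le M^C$. For $|z|\le c/\log M$, it follows that
$$\mathbb E|e^{zX+R_J(z)}-1|\le e^{C|z|^2}M^{C|z|}-1\le\tfrac12.$$
Thus $f(y+zh)$ is holomorphic and bounded by $3B$ on this disc. Cauchy's estimates give tameness on $E(y,c'/\log M)$, as required. ∎
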